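# A SHORT PROOF OF THE LINEAR PROGRAMMING REPRESENTATION OF DETERMINISTIC LONG RUN AVERAGE OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaitsgory and Rossomakhine proved that, for a control system with compact control and state constraint sets, the convex hull of the occupational measures converges to the feasible set of an infinite-dimensional linear programming problem (LPP) as the time horizon grows. They assumed that admissible trajectories exist and that relaxing the controls does not change the long run optimal values. We give a short proof of this theorem that requires only continuity of the dynamics. It uses one finite recursion, the tangent plane inequality for concave functions, and compactness. We also reprove their results on finite-dimensional approximation of the LPP, under their nondegeneracy assumption and with an explicit bound for the grid error.

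**Key words.** long run average optimal control, occupational measures, linear programming, relaxed controls, semiconcavity

**AMS subject classifications.** 49J45, 49L20, 90C05

## 1. Introduction and statement of the problem

This paper gives an elementary proof of the theorem of Gaitsgory and Rossomakhine [10]. The theorem says that, if admissible trajectories exist and relaxation is asymptotically harmless (Assumption 1 below), then the optimal long run average cost of a deterministic system is the value of an LPP.

The difficult step is to pass from a measure satisfying the linear constraints to trajectories. We know of three ways in which this has been done.

- The proof in [10], following Gaitsgory [8], obtains a stationary random process from Stockbridge's existence theorem for controlled martingale problems [17].
- Proofs of the superposition principle smooth the measure, build a vector field from it, show that the flow preserves the smoothed measure, and take a limit of measures on a space of curves. See Smirnov [16] and Ambrosio, Gigli, and Savaré [1], and the streamlined accounts of Rodríguez-Arenas and Wengenroth [15] and Bianchi and Rios-Zertuche [3].
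- Duality proofs turn a value function into a smooth solution of a Hamilton–Jacobi inequality. The idea goes back to Young [20] and is carried out for curves by Bernard [2, section 5]. For duality in control problems, see Vinter [18], Finlay, Gaitsgory, and Lebedev [7], Gaitsgory and Quincampoix [9], and Borkar and Gaitsgory [4].

The setting is as follows. Let $U$ be a compact metric space, let $Y\subset\mathbb R^m$ be compact, and put $K=U\times Y$. Let $f:U\times\mathbb R^m\to\mathbb R^m$ and $g:K\to\mathbb R$ be continuous. The Lipschitz condition on $f$ imposed in [10] will not be needed. A pair $(u(\cdot),y(\cdot))$ is *admissible* on $[0,S]$ if it takes values in $K$, $u(\cdot)$ is measurable, $y(\cdot)$ is absolutely continuous, and

$$\dot y(\tau)=f(u(\tau),y(\tau))\quad\text{for almost all }\tau\in[0,S]. \tag{1}$$

We study the behavior as $S\to\infty$ of

$$G(S)=\inf\frac1S\int_0^S g(u(\tau),y(\tau))\,d\tau, \tag{2}$$

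where the infimum is over all admissible pairs.

Our argument is closest to that of Young and Bernard, in that we test the linear constraints with a value function. The difference lies in the choice of this function. We take the Euler scheme $x_{k+1}=x_k+hf(u_k,y_k)$, regard both $u_k\in U$ and $y_k\in Y$ as controls, and charge $M|x_k-y_k|^2$ for the discrepancy. The state $x_k$ is then unconstrained, and each step is a translation. The value functions are therefore concave up to an explicit quadratic term, however irregular $f$ and $Y$ may be. The linear constraints apply to such functions directly, through the tangent plane inequality. No random process, flow, measure on curves, or Hamilton–Jacobi inequality is needed.

Several ingredients have precedents. Convex functions are combined with a stationarity identity in the proof of Echeverría's theorem in Ethier and Kurtz [6, Chapter 4, section 9]. Semiconcavity of value functions is classical (see Cannarsa and Sinestrari [5]). Separating $x_k$ from $y_k$ is akin to control with a guide (Krasovskii and Subbotin [12]) and to shaking the coefficients (Krylov [13]). We are not aware of an earlier proof that combines them in this way.

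Section 2 introduces occupational measures. Section 3 states the key estimate (Proposition 3) and the main theorem (Theorem 4). Sections 4 and 5 treat finite-dimensional approximation, and section 6 contains the proofs for sections 3–5. No result of [8] or [10] is used.

## 2. Reformulation in terms of occupational measures

Let $\mathcal P(K)$ be the set of Borel probability measures on $K$, and let $\|\cdot\|$ be the norm of $C(K)$. For $q\in C(K)$, $\gamma\in\mathcal P(K)$, and $A\subset\mathcal P(K)$, write

$$\langle q,\gamma\rangle=\int_K q\,d\gamma,\qquad I(q,A)=\inf_{\gamma\in A}\langle q,\gamma\rangle .$$

A *relaxed control* is a measurable map $\nu:[0,S]\to\mathcal P(U)$. For a continuous scalar or vector function $q$ on $K$, put $\bar q(\nu,y)=\int_U q(u,y)\,\nu(du)$. A pair $(\nu(\cdot),y(\cdot))$ is *relaxed admissible* if $y(\cdot)$ is absolutely continuous, stays in $Y$, and satisfies $\dot y=\bar f(\nu,y)$ almost everywhere. Its *occupational measure* $\gamma$ is defined by

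$$\langle q,\gamma\rangle=\frac1S\int_0^S\bar q(\nu(\tau),y(\tau))\,d\tau,\qquad q\in C(K).$$

Let $\Gamma_r(S)$ be the set of these measures. Let $\Gamma(S)\subset\Gamma_r(S)$ be the set of those that come from admissible pairs, for which $\nu(\tau)=\delta_{u(\tau)}$. Then $G(S)=I(g,\Gamma(S))$.

As in [10], fix a sequence $q_1,q_2,\dots$ dense in the unit ball of $C(K)$ and put

$$\rho(\gamma,\gamma')=\sum_{j\ge1}2^{-j}\,|\langle q_j,\gamma\rangle-\langle q_j,\gamma'\rangle| .$$

This metric induces weak convergence and makes $\mathcal P(K)$ compact. We write $\rho_H$ for the corresponding Hausdorff distance and $\operatorname{co}$ for the convex hull.

The next lemma is standard. Its second part rests on the support function formula for the Hausdorff distance (Hörmander [11]).

**Lemma 1.** *Let $A,A_1,A_2,\dots$ be nonempty subsets of $\mathcal P(K)$.*

(i) *Suppose that all limit points of all sequences $\gamma_i\in A_i$ lie in $A$. Then $\sup_{\gamma\in A_i}\rho(\gamma,A)\to0$, and $\liminf_i I(q,A_i)\ge I(q,A)$ for every $q\in C(K)$.*

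(ii) *One has $\rho_H(\operatorname{co}A_i,\operatorname{co}A)\to0$ if and only if $I(q,A_i)\to I(q,A)$ for every $q\in C(K)$. It suffices to check the latter on a dense set of functions $q$.*

*Proof.* (i) A sequence $\gamma_i\in A_i$ violating either conclusion would, by compactness, have a limit point outside $A$.

(ii) The set $Q=\{\sum_j2^{-j}a_jq_j:\ |a_j|\le1\}$ is compact in $C(K)$. The map $\gamma\mapsto(2^{-j}\langle q_j,\gamma\rangle)_j$ is an affine isometry into $\ell^1$. The Hahn–Banach formula for the distance to a convex set therefore gives

$$\rho(\gamma,\operatorname{co}A)=\sup_{q\in Q}\big(I(q,A)-\langle q,\gamma\rangle\big).$$

Take the supremum over $\gamma\in\operatorname{co}A_i$, and then exchange the roles of the two sets. This gives

$$\rho_H(\operatorname{co}A_i,\operatorname{co}A)=\sup_{q\in Q}|I(q,A_i)-I(q,A)| .$$

The functions $I(\cdot,A_i)$ and $I(\cdot,A)$ are 1-Lipschitz. Hence convergence on a dense set implies convergence everywhere, uniformly on $Q$. Conversely, convergence on $Q$ implies convergence at all positive multiples of the $q_j$, and these are dense. $\square$

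## 3. The infinite-dimensional LPP

Let $\phi'$ denote the gradient of $\phi$, and define the convex compact set

$$W=\big\{\gamma\in\mathcal P(K):\ \langle(\phi')^Tf,\gamma\rangle=0\ \text{ for all }\phi\in C^1(\mathbb R^m)\big\}. \tag{3}$$

When $W$ is nonempty, the LPP in question is

$$G^*=\min_{\gamma\in W}\langle g,\gamma\rangle . \tag{4}$$

We begin with the easy half of the theorem, which is proved as in [10, Proposition 2].

**Proposition 2.** *If $S_i\to\infty$ and $\gamma_i\in\Gamma_r(S_i)$, then every limit point of $(\gamma_i)$ lies in $W$. Consequently, if $W$ is empty, then so are $\Gamma_r(S)$ and $\Gamma(S)$ for large $S$. If $\Gamma(S)$ is nonempty for all $S>0$, then $W$ is nonempty and $\sup_{\gamma\in\Gamma(S)}\rho(\gamma,W)\to0$ as $S\to\infty$.*

The other half is contained in the following estimate, which holds on every horizon.

**Proposition 3.** *For every $\gamma\in W$, $q\in C(K)$, and $S>0$, there is a relaxed admissible pair on $[0,S]$ such that*

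$$\frac1S\int_0^S\bar q(\nu(\tau),y(\tau))\,d\tau\le\langle q,\gamma\rangle .$$

To return to ordinary controls, we use the hypothesis of [10]. It is stated there with suprema, which amounts to replacing $q$ by $-q$.

*Assumption 1.* For every Lipschitz function $q:U\times\mathbb R^m\to\mathbb R$,

$$I(q,\Gamma(S))-I(q,\Gamma_r(S))\to0\quad\text{as }S\to\infty .$$

**Theorem 4.** (i) *If $W$ is nonempty, then $\Gamma_r(S)$ is nonempty for all $S>0$, and $\rho_H(\operatorname{co}\Gamma_r(S),W)\to0$ as $S\to\infty$.*

(ii) *Let $\Gamma(S)$ be nonempty for all $S>0$. Then Assumption 1 holds if and only if*

$$\lim_{S\to\infty}\rho_H(\operatorname{co}\Gamma(S),W)=0. \tag{5}$$

(iii) *Let $\Gamma(S)$ be nonempty for all $S>0$, and let Assumption 1 hold. Then $G(S)\to G^*$. If, in addition, (4) has a unique solution $\gamma^*$, then $\gamma^S\to\gamma^*$ whenever $\gamma^S\in\Gamma(S)$ and $\langle g,\gamma^S\rangle\to G^*$.*

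*Remark 1.* Parts (ii) and (iii) contain Proposition 5 and Corollary 6 of [10]. In (iii) one may assume that $W$ is nonempty instead of assuming this of $\Gamma(S)$. Indeed, with $\inf\emptyset=+\infty$, part (i) and Assumption 1 make $\Gamma(S)$ nonempty for large $S$, and hence for all $S$ by restriction.

## 4. Approximation by finite-dimensional LPPs

Let $\phi_1,\phi_2,\dots\in C^1(\mathbb R^m)$ be such that the gradient of every $C^1$ function is a uniform limit on $Y$ of linear combinations of the $\phi_i'$. The monomials are an example. Put

$$\Phi_N=\big((\phi_1')^Tf,\dots,(\phi_N')^Tf\big):K\to\mathbb R^N,\qquad W_N=\{\gamma\in\mathcal P(K):\langle\Phi_N,\gamma\rangle=0\},$$

and consider the problem

$$G_N=\min_{\gamma\in W_N}\langle g,\gamma\rangle. \tag{6}$$

**Proposition 5** (cf. [10, Proposition 7])**.** *The set $W$ is nonempty if and only if $W_N$ is nonempty for all large $N$. In that case $\rho_H(W_N,W)\to0$ and $G_N\to G^*$ as $N\to\infty$, and every limit point of solutions of (6) solves (4). If (4) has a unique solution, then the solutions of (6) converge to it.*

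Now fix $N$. The nondegeneracy hypothesis of [10] is the following.

*Assumption 2.* The only $v\in\mathbb R^N$ for which $v^T\Phi_N\le0$ throughout $K$ is $v=0$.

By compactness of the unit sphere, this means that

$$r:=\min_{|v|=1}\ \max_{z\in K}\ v^T\Phi_N(z)>0 .$$

Give $K$ a product metric $d$. For each $\Delta>0$, partition $K$ into finitely many Borel cells and choose a node in each. We require every cell to lie within distance $c\Delta$ of its node, where $c$ is a constant. Let $W_N^\Delta$ consist of the measures in $W_N$ that are carried by the nodes. Then

$$G_N^\Delta=\min_{\gamma\in W_N^\Delta}\langle g,\gamma\rangle \tag{7}$$

is a finite-dimensional LPP. For continuous $q$, put

$$\omega_q(\Delta)=\sup\{|q(z)-q(z')|:\ z,z'\in K,\ d(z,z')\le c\Delta\},$$

and let $\kappa(\Delta)=\omega_{\Phi_N}(\Delta)$. Both quantities tend to zero with $\Delta$.

**Proposition 6** (cf. [10, Proposition 9])**.** *Let Assumption 2 hold. If $\kappa(\Delta)\le r/2$, then $W_N^\Delta$ and $W_N$ are nonempty and, for every $q\in C(K)$,*

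$$0\le I(q,W_N^\Delta)-I(q,W_N)\le\omega_q(\Delta)+\frac{4\|q\|}{r}\,\kappa(\Delta). \tag{8}$$

*As $\Delta\to0$, one has $\rho_H(W_N^\Delta,W_N)\to0$ and $G_N^\Delta\to G_N$, and every limit point of solutions of (7) solves (6). If (6) has a unique solution, then the solutions of (7) converge to it.*

The proof replaces the duality argument of [10] by the familiar device of correcting an almost feasible point with the help of an interior one (see Robinson [14]).

## 5. Locating the optimal regime

The numerical method of [10] reads an optimal trajectory off the nodes to which a solution of (7) gives positive weight. The next statement supports this procedure.

**Proposition 7.** *Let Assumption 2 hold for every $N$, and let (4) have a unique solution $\gamma^*$, with support $\Theta$. For any $\varepsilon,\delta>0$ there are $N_0$ and numbers $\Delta_N>0$ such that, for $N\ge N_0$ and $\Delta\le\Delta_N$, every solution of (7) has the following properties.*

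(i) *The nodes at distance at least $\varepsilon$ from $\Theta$ have total weight less than $\delta$.*

(ii) *Every point of $\Theta$ is at distance less than $\varepsilon$ from a node of positive weight.*

*Remark 2.* If $\gamma^*$ is generated by a periodic admissible pair, then $\Theta$ lies in the closure of the range of that pair. Assumption 3 of [10] says that the two sets coincide. Thus (i) and (ii) give Propositions 10 and 11 of [10].

## 6. Proofs for sections 3–5

Throughout, $F=\max_K|f|$.

*Proof of Proposition 2.* Let $\gamma\in\Gamma_r(S)$ be generated by $(\nu(\cdot),y(\cdot))$, and let $\phi\in C^1$. By the chain rule,

$$|\langle(\phi')^Tf,\gamma\rangle|=\frac{|\phi(y(S))-\phi(y(0))|}{S}\le\frac2S\max_Y|\phi| .$$

This proves the first assertion. The others follow from compactness of $\mathcal P(K)$ and Lemma 1(i). $\square$

The constraints defining $W$ enter the proof of Proposition 3 only through the following inequality.

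**Lemma 8.** *Let $\gamma\in W$, $h>0$, and $b\ge0$. If $V:\mathbb R^m\to\mathbb R$ is such that $V(x)-b|x|^2$ is concave, then*

$$\int_K V(y+hf(u,y))\,d\gamma\le\int_K V(y)\,d\gamma+bh^2F^2 .$$

*Proof.* Suppose first that $V\in C^1$. The tangent plane inequality for $V-b|\cdot|^2$ reads

$$V(y+v)\le V(y)+V'(y)^Tv+b|v|^2 .$$

Put $v=hf(u,y)$ and integrate. The gradient term vanishes by (3).

In general, the concave function $V-b|\cdot|^2$ is a locally uniform limit of smooth concave functions, namely its mollifications. The inequality passes to the limit. $\square$

*Proof of Proposition 3.* Fix an integer $n\ge1$, and put $h=S/n$ and $M=\sqrt n$.

*Step 1: A recursion.* Define functions on $\mathbb R^m$ by $V_0=0$ and

$$V_{k+1}(x)=\min_{(u,y)\in K}\Big\{q(u,y)+M|x-y|^2+V_k\big(x+hf(u,y)\big)\Big\}. \tag{9}$$

We claim that $V_k(x)-kM|x|^2$ is finite and concave. Suppose that this holds for $k$. Then $V_k$ is continuous, so the minimum in (9) is attained. Since $|x+a|^2-|x|^2$ is affine in $x$, the expression in braces minus $(k+1)M|x|^2$ is concave in $x$. A minimum of concave functions is concave, so the claim holds for $k+1$.

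Taking $x=y$ in (9) shows that

$$V_{k+1}(y)\le q(u,y)+V_k(y+hf(u,y))\quad\text{for all }(u,y)\in K .$$

Integrate this inequality and apply Lemma 8 with $b=kM$:

$$\int_KV_{k+1}(y)\,d\gamma\le\langle q,\gamma\rangle+\int_KV_k(y)\,d\gamma+kMh^2F^2 .$$

Summing over $k=0,\dots,n-1$ gives

$$\int_KV_n(y)\,d\gamma\le n\langle q,\gamma\rangle+\tfrac12MS^2F^2 .$$

Hence some $x_0\in Y$ satisfies $V_n(x_0)\le n\langle q,\gamma\rangle+\frac12MS^2F^2$.

For $k=0,\dots,n-1$, let $(u_k,y_k)$ attain the minimum defining $V_{n-k}(x_k)$, and put $x_{k+1}=x_k+hf(u_k,y_k)$. Then $V_n(x_0)$ is the sum of the terms $q(u_k,y_k)+M|x_k-y_k|^2$. Dividing by $n$, we obtain

$$\frac1n\sum_{k=0}^{n-1}q(u_k,y_k)+\sqrt n\cdot\frac1n\sum_{k=0}^{n-1}|x_k-y_k|^2\le\langle q,\gamma\rangle+\frac{S^2F^2}{2\sqrt n}. \tag{10}$$

*Step 2: The limit $n\to\infty$.* Let $(u^n(\tau),y^n(\tau))=(u_k,y_k)$ on $[kh,(k+1)h)$, and put

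$$x^n(t)=x_0+\int_0^tf(u^n(\tau),y^n(\tau))\,d\tau . \tag{11}$$

Thus $x^n$ is $F$-Lipschitz, $x^n(0)\in Y$, and $x^n(kh)=x_k$. Since $q$ is bounded, (10) gives $\frac1n\sum_k|x_k-y_k|^2\to0$. Hence $x^n-y^n\to0$ in $L^2(0,S)$.

By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $x^n$ converges uniformly to a function $y(\cdot)$ and $y^n\to y$ almost everywhere. Since $Y$ is closed and $y(\cdot)$ is continuous, $y(\tau)\in Y$ for all $\tau$.

We now use the compactness of relaxed controls (Warga [19, Chapter IV]). It provides a further subsequence and a relaxed control $\nu(\cdot)$ such that

$$\int_0^t\psi(\tau,u^n(\tau))\,d\tau\to\int_0^t\!\!\int_U\psi(\tau,u)\,\nu(\tau)(du)\,d\tau$$

for all $t\in[0,S]$ and all continuous $\psi$ on $[0,S]\times U$. (This is weak compactness of the measures $d\tau\,\delta_{u^n(\tau)}(du)$, followed by disintegration of the limit.)

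Let $p\in C(K)$. By uniform continuity, $p(u^n,y^n)-p(u^n,y)\to0$ almost everywhere and boundedly. Taking $\psi(\tau,u)=p(u,y(\tau))$, we get

$$\int_0^tp(u^n(\tau),y^n(\tau))\,d\tau\to\int_0^t\bar p(\nu(\tau),y(\tau))\,d\tau . \tag{12}$$

Apply (12) to the components of $f$. Then (11) becomes $y(t)=y(0)+\int_0^t\bar f(\nu,y)\,d\tau$ in the limit, so the pair $(\nu(\cdot),y(\cdot))$ is relaxed admissible. Finally, apply (12) with $p=q$ and $t=S$, and drop the nonnegative second term in (10). This gives the required inequality. $\square$

*Proof of Theorem 4.* (i) By Proposition 3, $\Gamma_r(S)$ is nonempty and $I(q,\Gamma_r(S))\le I(q,W)$ for all $q$ and $S$. By Proposition 2 and Lemma 1(i), $\liminf_{S\to\infty}I(q,\Gamma_r(S))\ge I(q,W)$. Therefore

$$\lim_{S\to\infty}I(q,\Gamma_r(S))=I(q,W)\quad\text{for all }q\in C(K). \tag{13}$$

Since $W$ is convex, Lemma 1(ii) completes the proof.

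(ii) The set $W$ is nonempty by Proposition 2. In view of (13), Assumption 1 says exactly that $I(q,\Gamma(S))\to I(q,W)$ for all Lipschitz $q$. The restrictions of these functions to $K$ are dense in $C(K)$, by the Stone–Weierstrass theorem. So, by Lemma 1(ii), Assumption 1 is equivalent to (5).

(iii) By (5) and Lemma 1(ii), $G(S)=I(g,\Gamma(S))\to I(g,W)=G^*$. Every limit point of $\gamma^S$ lies in $W$ and has cost $G^*$, so it equals $\gamma^*$. Compactness gives $\gamma^S\to\gamma^*$. $\square$

*Proof of Proposition 5.* The sets $W_N$ are compact and decreasing, and their intersection is $W$ by the choice of the $\phi_i$. This proves the first assertion and shows that Lemma 1(i) applies. Together with $W\subset W_N$, that lemma gives $\rho_H(W_N,W)\to0$ and $G_N\to G^*$. Limit points of solutions of (6) lie in $W$ and have cost $G^*$. The last assertion follows by compactness. $\square$

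*Proof of Proposition 6.* Write $\kappa=\kappa(\Delta)$. For every unit vector $v$, the maximum of $v^T\Phi_N$ over the nodes is at least $r-\kappa\ge r/2$. By separation in $\mathbb R^N$, the convex hull of the values of $\Phi_N$ at the nodes contains the closed ball of radius $r/2$ about the origin. In particular it contains the origin, so $W_N^\Delta$ is nonempty. The inclusion $W_N^\Delta\subset W_N$ gives the left inequality in (8).

Take $\gamma\in W_N$, and form $\gamma'$ by moving the mass of each cell to its node. Then $|\langle q,\gamma'\rangle-\langle q,\gamma\rangle|\le\omega_q(\Delta)$, and $e=\langle\Phi_N,\gamma'\rangle$ satisfies $|e|\le\kappa$. If $e=0$, put $\gamma''=\gamma'$. Otherwise, choose a probability measure $\sigma$ on the nodes with $\langle\Phi_N,\sigma\rangle=-re/(2|e|)$, and put

$$\gamma''=(1-\theta)\gamma'+\theta\sigma,\qquad\theta=\frac{2|e|}{r+2|e|}\le\frac{2\kappa}{r}.$$

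In both cases $\gamma''\in W_N^\Delta$ and $|\langle q,\gamma''\rangle-\langle q,\gamma'\rangle|\le4\|q\|\kappa/r$. This proves (8).

The sets $W_N^\Delta$ and $W_N$ are convex, so (8) and Lemma 1(ii) give $\rho_H(W_N^\Delta,W_N)\to0$. Taking $q=g$ gives $G_N^\Delta\to G_N$. The assertions about solutions follow as in Proposition 5. $\square$

*Proof of Proposition 7.* Let $O=\{z\in K:d(z,\Theta)<\varepsilon\}$. Cover $\Theta$ by open balls $B_1,\dots,B_l$ of radius $\varepsilon/2$ with centers in $\Theta$. The measure of an open set is lower semicontinuous under weak convergence. Hence

$$\mathcal O=\{\gamma\in\mathcal P(K):\ \gamma(O)>1-\delta,\ \ \gamma(B_j)>0\text{ for }j=1,\dots,l\}$$

is an open neighborhood of $\gamma^*$.

By Proposition 5, all solutions of (6) lie in $\mathcal O$ once $N$ is large. For each such $N$, Proposition 6 and compactness show that all solutions of (7) lie in $\mathcal O$ once $\Delta$ is small. Membership in $\mathcal O$ implies both (i) and (ii). $\square$

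## References

[1] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, Basel, 2005.

[2] P. Bernard, *Young measures, superposition and transport*, Indiana Univ. Math. J., 57 (2008), pp. 247–276.

[3] P. Bianchi and R. Rios-Zertuche, *A closed-measure approach to stochastic approximation*, arXiv:2112.05482, 2021.

[4] V. S. Borkar and V. Gaitsgory, *Linear programming formulation of long run average optimal control problem*, arXiv:1805.02311, 2018.

[5] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[6] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, New York, 1986.

[7] L. Finlay, V. Gaitsgory, and I. Lebedev, *Duality in linear programming problems related to deterministic long run average problems of optimal control*, SIAM J. Control Optim., 47 (2008), pp. 1667–1700.

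[8] V. Gaitsgory, *On representation of the limit occupational measures set of a control system with applications to singularly perturbed control systems*, SIAM J. Control Optim., 43 (2004), pp. 325–340.

[9] V. Gaitsgory and M. Quincampoix, *Linear programming approach to deterministic infinite horizon optimal control problems with discounting*, SIAM J. Control Optim., 48 (2009), pp. 2480–2512.

[10] V. Gaitsgory and S. Rossomakhine, *Linear programming approach to deterministic long run average problems of optimal control*, SIAM J. Control Optim., 44 (2006), pp. 2006–2037.

[11] L. Hörmander, *Sur la fonction d'appui des ensembles convexes dans un espace localement convexe*, Ark. Mat., 3 (1955), pp. 181–186.

[12] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, New York, 1988.

[13] N. V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields, 117 (2000), pp. 1–16.

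[14] S. M. Robinson, *Stability theory for systems of inequalities. Part I: Linear systems*, SIAM J. Numer. Anal., 12 (1975), pp. 754–769.

[15] A. Rodríguez-Arenas and J. Wengenroth, *Smirnov-decompositions of vector fields*, arXiv:2405.13406, 2024.

[16] S. K. Smirnov, *Decomposition of solenoidal vector charges into elementary solenoids and the structure of normal one-dimensional currents*, Algebra i Analiz, 5 (1993), no. 4, pp. 206–238.

[17] R. H. Stockbridge, *Time-average control of martingale problems: Existence of a stationary solution*, Ann. Probab., 18 (1990), pp. 190–205.

[18] R. Vinter, *Convex duality and nonlinear optimal control*, SIAM J. Control Optim., 31 (1993), pp. 518–538.

[19] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.

[20] L. C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory*, Saunders, Philadelphia, 1969.
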